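# Choosing Clients after Local Gossip: Optimal Partial Participation in Adaptive Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid adaptive federated method HA-Fed, the $n$ clients of a cluster interleave $\tau$ local steps with gossip, and the server then averages $m$ of them, chosen uniformly. Gossip makes nearby models similar, so a uniform sample is partly redundant. We ask which clients the server should hear from, and answer this for every symmetric gossip matrix whose self-weights are bounded below. Up to constant factors in $m$, the least variance of an unbiased convex aggregation of $m$ clients is $\Gamma_m/m$, where $\Gamma_m$ is a reweighted $m$-th eigenvalue of the local update operator. The lower bound needs no regularity of the graph and loses no logarithm. We also show that this variance determines the heterogeneity term in the convergence rate of HA-Fed, from above and from below. On a ring, the optimal variance has order $m^{-1}\min\{1,n^4/(m^4\tau^2)\}$, against $m^{-1}\min\{1,n^4/\tau^2\}$ for uniform sampling. Hence a participation ratio of $\tau^{-1/5}$ gives the full participation rate on rings of any size, and this exponent is sharp.

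## 1 Introduction

Federated learning saves server communication by taking several local steps per round and by contacting only some clients. With heterogeneous data these two savings interfere. Local steps average out gradient noise, but they do not reduce the error caused by choosing the clients. Wang, Fang and Chen [1] call the resulting loss of speedup the *dilemma of local steps*. Their method HA-Fed lets clients gossip inside $K$ clusters of size $n$, while an AMSGrad server samples $m$ clients per cluster. They prove the rate $\mathcal O(1/\sqrt{T\tau M})$ after $T$ rounds, with $M=Km$, provided that $K<n$ and the mixing parameter satisfies $\rho\le 1/(2\sqrt{n-m})$.

Later analyses cover sparser clusters [5], but still pay for the spectral gap $1-\rho$. Under uniform sampling this is unavoidable, since the sampling error always has a component along the slowest gossip mode. The server, however, can know the gossip matrix without knowing anything about the data. It could select clients so that the slow modes cancel. This leads to the following question:

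*What is the **best way to sample clients after gossip**, and which property of the network determines the resulting convergence rate?*

Our contributions are as follows.

1. We characterize the optimal sampling variance for every symmetric gossip matrix with self-weights bounded below (Theorem 5.8). This determines, up to a constant factor, how many clients are needed for any prescribed variance. The main new ingredient is a lower bound that holds for each individual network and all sampling rules.

2. We show that the sampling variance gives the heterogeneity term in the rate of HA-Fed, with matching upper and lower bounds (Theorems 5.5 and 5.6). With balanced sampling, the rate $\mathcal O(1/\sqrt{T\tau M})$ requires no condition on $\rho$ or $K$. It requires only that the $\lfloor m/3\rfloor$-th smallest eigenvalue of $I-W$ be of order at least $\tau^{-1/2}$, where $W$ is the gossip matrix.

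3. We evaluate the optimum on vertex-transitive networks. On the ring, the default topology of [1], it is attained in order with the plain averaging of HA-Fed, and improves the variance of uniform sampling by a factor of up to order $m^4$.

**Notation:** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The $k$-th largest eigenvalue is $\lambda_k(\cdot)$, taken to be zero if $k$ exceeds the dimension. For families $X=(X_i)_{i\in[n]}$ and $Y$ of scalars, vectors or matrices, put
$$\bar X=\frac1n\sum_iX_i,\qquad \langle X,Y\rangle_n=\frac1n\sum_i\langle X_i,Y_i\rangle,\qquad \|X\|_n^2=\langle X,X\rangle_n .$$
An $n\times n$ matrix acts on the client index, as in $(WX)_i=\sum_jW_{ij}X_j$.

## 2 Related Work

**Hybrid federated learning:** Gossip inside clusters is combined with a sampling server in [1–5]. These works sample uniformly and measure connectivity by a second eigenvalue or singular value. The strongest bound of this type that we know is due to Rodio et al. [5]. In our notation, its within-cluster sampling term scales as $1/(M\tau^2(1-\rho^2)^2)$, for a somewhat different heterogeneity measure. Gradient tracking [6] can remove heterogeneity terms by keeping extra state across rounds. We keep the clients of HA-Fed unchanged.

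**Client sampling:** Clustered sampling [7] and importance sampling [8] reduce variance using client sizes, similarities or update norms. Graphs guide client selection in [9, 10]. We know of no earlier characterization of the best sampling rule for a given gossip matrix.

**Quadrature and balanced sampling:** The closest graph result is by Steinerberger and Thomas [11]. They use Carathéodory's theorem to obtain a probability measure on $m$ vertices that averages $m$ eigenvectors exactly. Their rule is deterministic and hence biased, its error bound has no factor $1/m$, and it comes with no converse. Our upper bound combines balanced sampling [12] with the sub-isotropic rounding of Bansal and Garg [13, 14]. On tori, our exponents are discrete analogues of Bakhvalov's Monte Carlo rates [15], and our ring rule is Haber's antithetic stratification [16].

**Techniques for the lower bound:** Classical quadrature lower bounds use disjoint bump functions, which a general graph need not supply. We instead use a change of density in the manner of Lewis [18] (see [17] for changes of density in importance sampling). We combine it with the tensor-square argument of Welch [19] (see [20] for its use in quadrature), a matrix version of Kato's inequality [21], and an obstacle estimate of Lewy–Stampacchia type [22].

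## 3 Preliminaries on Hybrid Adaptive Federated Optimization

There are $N=Kn$ clients in clusters $\mathcal V_1,\dots,\mathcal V_K$, and the objective is $f=\frac1N\sum_if_i$ on $\mathbb R^d$. To simplify notation, all clusters use the same symmetric doubly stochastic matrix $W$. In round $t$, every client starts at $\mathbf x^i_{t,0}=\mathbf x_t$ and performs
$$\mathbf x^i_{t,s+1}=\sum_jW_{ij}\big(\mathbf x^j_{t,s}-\eta_l\mathbf g^j_{t,s}\big),\qquad s=0,\dots,\tau-1,$$
where $\mathbf g^j_{t,s}$ is a stochastic gradient of $f_j$ at $\mathbf x^j_{t,s}$ and the sum runs over the cluster.

An **$m$-client rule** is a random vector $w\in\mathbb R^n$ with at most $m$ nonzero entries such that
$$w_i\ge0,\qquad \sum_iw_i=1,\qquad \mathbb E w_i=1/n .$$
Convexity keeps the server's input bounded, which the analysis of AMSGrad uses. Unbiasedness preserves the objective. The server draws a fresh independent copy $w^c_t$ for each cluster $c$ and round $t$, and forms
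$$\Delta_t=\frac1K\sum_c\sum_{i\in\mathcal V_c}w^c_{t,i}\,(\mathbf x^i_{t,\tau}-\mathbf x_t).$$
Starting from $\mathbf m_0=\mathbf v_0=\widehat{\mathbf v}_0=0$, with $\beta_1,\beta_2\in[0,1)$, it updates coordinatewise
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\Delta_t,\qquad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\Delta_t^2,$$
$$\widehat{\mathbf v}_t=\max\{\widehat{\mathbf v}_{t-1},\mathbf v_t\},\qquad \mathbf x_{t+1}=\mathbf x_t+\eta\,\mathbf m_t/\sqrt{\widehat{\mathbf v}_t+\epsilon}.$$
The method of [1] is the case in which $w$ equals $1/m$ on a uniform $m$-subset.

If client $i$ has a constant gradient $h_i$, its displacement in one round is $-\eta_l\tau(Ah)_i$, where
$$A=\frac1\tau\sum_{s=1}^\tau W^s .$$
We therefore define the **sampling variance** and the **noise factor** of a rule by
$$\mathsf V(w)=\max_{h\in\mathbb R^n,\ \|h\|_n\le1}\mathbb E\Big(\sum_iw_i(Ah)_i-\bar h\Big)^2,\qquad \mathsf S(w)=\frac1{\tau^2}\sum_{s=1}^\tau\mathbb E\|W^sw\|^2. \tag{3.1}$$
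Let $\mathsf V^*(m)$ be the infimum of $\mathsf V(w)$ over $m$-client rules. Constants are averaged exactly, so summing over coordinates gives, for any vector- or matrix-valued $H$,
$$\mathbb E\Big\|\sum_iw_i(AH)_i-\bar H\Big\|^2\le\mathsf V(w)\,\|H-\bar H\|_n^2\le \mathsf V(w)\,\|H\|_n^2. \tag{3.2}$$

Let $1=a_1\ge a_2\ge\cdots$ be the singular values of $A$, and let $0=\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $I-W$. The variance formula for sampling without replacement gives
$$\mathsf V(\text{uniform})=\frac{n-m}{m(n-1)}\,a_2^2. \tag{3.3}$$
Thus the slowest mode governs uniform sampling for every $m<n$.

## 4 Proposed Method

The server can improve on Eq. 3.3 in two ways. It can sample more often in badly connected regions and give those clients smaller weights. It can also correlate its choices so that several modes are averaged exactly. Our main theorem says that these two devices together are optimal.

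Call $\pi\in\mathbb R^n$ a *density* if all $\pi_i>0$ and $\bar\pi=1$. Write $D_\pi=\operatorname{diag}(\pi)$, and define
$$C_\pi=AD_\pi^{-1}A,\qquad \Gamma_k=\inf_{\pi\text{ a density}}\lambda_k(C_\pi). \tag{4.1}$$
We call $\Gamma_k$ the **reweighted $k$-th eigenvalue**. The constant density gives $\Gamma_k\le a_k^2$.

Algorithm 1 starts from full participation and randomly removes clients while preserving $k+2$ linear forms. It uses no client data, so it can be run offline.

---

**Algorithm 1** Balanced client sampling for one cluster

**Input:** matrix $A$, density $\pi$, budget $m\ge6$

1. Set $k=\lfloor m/3\rfloor-1$, and let $u_1,\dots,u_k$ be orthonormal top eigenvectors of $C_\pi$.
2. Set $y^0_i=\min\{1,k(1+\pi_i)/(2n)\}$ and $y=y^0$. Throughout, let $w_i=y_i/(ny_i^0)$.
3. **While** the set $\mathcal I=\{i:0<y_i<1\}$ has at least $2(k+2)$ elements:
   - Let $E\subseteq\mathbb R^{\mathcal I}$ be spanned by the coefficient vectors, restricted to $\mathcal I$, of these linear forms in $y$: $\sum_iy_i$, $\sum_iw_i$, and $\langle w,Au_j\rangle$ for $j\le k$.
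   - Find a nonzero $Q\succeq0$ that vanishes on $E$ and satisfies $Q\preceq3\operatorname{diag}(Q)$ (Lemma F.1).
   - Let $\gamma$ be the largest number for which all the points $y\pm\gamma Q^{1/2}e_j$, $j\in\mathcal I$, lie in $[0,1]^n$. Move to one of these $2|\mathcal I|$ points uniformly at random.
4. **Return** $w$. The server contacts the clients with $w_i>0$.

---

## 5 Convergence Analysis

We use the following assumptions.

**Assumption 5.1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz, and $f(\mathbf x_1)-\inf f\le D_0$.

**Assumption 5.2** (Stochastic Gradients). Given the past, the stochastic gradients are unbiased and independent across clients. Each has norm at most $G$ and variance at most $\sigma^2$.

**Assumption 5.3** (Dissimilarity within Clusters). With $\bar f_c$ the average loss in cluster $c$, we have $\frac1N\sum_c\sum_{i\in\mathcal V_c}\|\nabla f_i(\mathbf x)-\nabla\bar f_c(\mathbf x)\|^2\le\zeta^2$ for all $\mathbf x$.

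**Assumption 5.4** (Self-Weights). There is $\omega\in(0,1/2]$ with $W_{ii}\ge\omega$ for all $i$.

Assumption 5.4 is needed only for the lower bound on $\mathsf V^*$. It holds with $\omega=1/2$ for every lazy matrix $(I+W')/2$, and with $\omega=1/3$ for the equal-weight ring. No spectral gap is assumed.

### 5.1 Convergence Analysis for HA-Fed: A Given Sampling Rule

Write $\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2$ and $\alpha=\eta\eta_l\tau/\sqrt\epsilon$.

**Theorem 5.5** (Upper bound). Under Assumptions 5.1–5.3, if $\alpha L\le(1-\beta_1)^2/8$, then
$$\mathcal G_T\le\frac{4D_0}{\alpha T}+8\alpha L\Sigma^2+3b^2,$$
where
$$\Sigma^2=\frac{\mathsf V(w)\zeta^2+\mathsf S(w)\sigma^2}{K},\qquad b=L\eta_l\tau G+\frac{\eta_l^2\tau^2G^3}{2\epsilon}.$$
In particular, $\eta_l=1/(\tau\sqrt T)$ and a suitable $\eta$ give $\mathcal G_T\le12\Sigma\sqrt{LD_0/T}+\mathcal O(1/T)$. The last constant depends only on $L,D_0,G,\epsilon,\beta_1$.

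**Theorem 5.6** (Lower bound). Fix $W,\tau,K,\zeta$, a rule $w$, and any server parameters $\eta,\beta_1,\beta_2,\epsilon$. Let $\eta_l=1/(\tau\sqrt T)$. For all large $T$, some one-dimensional problem satisfies Assumptions 5.1–5.3 with $L=D_0=1$, $\sigma=0$ and $G=1+\zeta\sqrt n$, and has
$$\mathcal G_T\ge\frac\zeta4\sqrt{\frac{\mathsf V(w)}{KT}}-\mathcal O(1/T).$$
Here the last constant depends on the fixed quantities.

**Remark 5.7.** Both proofs adapt standard SGD arguments (compare [23]). The local learning rate is the one used in [1], at which the AMSGrad preconditioner is a lower-order perturbation. The two theorems reduce the choice of a rule, as far as heterogeneity is concerned, to minimizing $\mathsf V(w)$.

### 5.2 Convergence Analysis for HA-Fed: The Optimal Sampling Rule

**Theorem 5.8** (Main theorem). Let $W$ be any symmetric doubly stochastic matrix, and let $\tau\ge1$.

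(a) For $6\le m\le n$ and any density $\pi$, Algorithm 1 returns an $m$-client rule after at most $2n^2$ iterations in expectation. This rule satisfies
$$\mathsf V(w)\le\frac{48}m\lambda_{\lfloor m/3\rfloor}(C_\pi),\qquad \operatorname{Cov}(w)\preceq\frac{48}{mn}I .$$

(b) Under Assumption 5.4, for every $m\ge1$, every $m$-client rule has $\mathsf V(w)\ge2^{-14}\omega^5\,\Gamma_{\lceil2m/\omega\rceil}/m$.

Consequently, when both parts apply,
$$\frac{\omega^5}{2^{14}}\cdot\frac{\Gamma_{\lceil2m/\omega\rceil}}m\ \le\ \mathsf V^*(m)\ \le\ 48\cdot\frac{\Gamma_{\lfloor m/3\rfloor}}m .$$

**Remark 5.9.** For a target $v>0$, let $m^*$ be the least $m$ with $\mathsf V^*(m)\le v$, and let $k^*$ be the least $k$ with $\Gamma_k/k\le v$. Since $\Gamma_k$ is nonincreasing, the theorem gives
$$2^{-15}\omega^5\,k^*\le m^*\le48\,k^*.$$
So the required participation is known up to a factor depending only on $\omega$. A suitable density can be found by the convex program in Lemma F.2, because the proof of (b) works with that density's $\lambda_k(C_\pi)$ in place of $\Gamma_k$.

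Call $W$ *vertex-transitive* if the permutations that preserve it act transitively on the clients.

**Corollary 5.10.** Let $W$ be vertex-transitive.

(a) For every $k$, we have $a_{3k}^2/8\le\Gamma_k\le a_k^2$.

(b) Suppose $W\succeq\omega I$ and $2m\le n$. Then any random real weights that sum to one and have at most $m$ nonzero entries, even if signed or biased, satisfy
$$\mathsf V(w)\ge\frac{\omega^2}{144\,m\,(1+\tau\mu_{2m})^2}.$$

**Corollary 5.11.** Under Assumptions 5.1–5.3, let $6\le m\le n$. Use Algorithm 1 with $\pi=\mathbf 1$ and the learning rates of Theorem 5.5. Then, for every $W$,
$$\mathcal G_T=\mathcal O\bigg(\frac{\sigma}{\sqrt{T\tau M}}+\frac{\zeta}{(1+\tau\mu_{\lfloor m/3\rfloor})\sqrt{TM}}+\frac1T\bigg),$$
with a constant depending only on $L,D_0,G,\epsilon,\beta_1$.

**Remark 5.12.** The rate is $\mathcal O(1/\sqrt{T\tau M})$ whenever $T\ge\tau M$ and $\mu_{\lfloor m/3\rfloor}=\Omega(\tau^{-1/2})$. Thus about $m/3$ arbitrarily slow modes are harmless. Under uniform sampling with $m\le n/2$, Eq. 3.3 and Theorem 5.6 show that a single such mode removes the speedup in $\tau$.

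## 6 Examples

**Rings and tori:** Let $W$ give equal weight to a client and its $2q$ neighbors on a $q$-dimensional torus, with $q$ fixed. Counting Fourier frequencies gives $\mu_k\asymp(k/n)^{2/q}$ for $2\le k\le n$. By Theorem 5.8, Corollary 5.10(a) and Lemma F.5, there is $c_q>0$ such that
$$\mathsf V^*(m)\asymp\frac1{m\,\big(1+\tau(m/n)^{2/q}\big)^2}\qquad\text{for }6\le m\le c_qn .$$
For the ring, this gives the following orders.

| | Uniform sampling | Optimal sampling |
|---|---|---|
| Sampling variance | $\frac1m\min\{1,\frac{n^4}{\tau^2}\}$ | $\frac1m\min\{1,\frac{n^4}{m^4\tau^2}\}$ |
| Local steps beyond which $\mathsf V=\mathcal O(\frac1{m\tau})$ | $n^4$ | $(n/m)^4$ |
| Local steps beyond which $\mathsf V=\mathcal O(\frac1{n\tau})$ | $n^5/m$ | $(n/m)^5$ |

On the ring, $\frac1n\sum_{j\ge2}(1-\mu_j)^{2s}=\mathcal O(s^{-1/2})$. Hence Eq. E.1 below gives $\mathsf S(w)\le\frac1{n\tau}+\mathcal O(m^{-1}\tau^{-3/2})$ for Algorithm 1. A ratio $m/n\ge\tau^{-1/5}$, with $m\geq 6$, therefore yields the full participation rate $\mathcal O(1/\sqrt{T\tau N})$ for $T\ge\tau N$. By the last row of the table and Theorem 5.6, no rule achieves this leading term with a ratio of smaller order.

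**Plain averaging on the ring:** Suppose $m$ is even and divides $n$. Cut the ring into $m/2$ arcs of length $\ell=2n/m$. In each arc, independently select a uniform client and its mirror image, and give all selected clients weight $1/m$. Then $\mathsf V(w)\le\frac2m\min\{1,36\ell^4/\tau^2\}$ (Appendix E). The optimal order is thus attained by changing only the law of the sampled set in HA-Fed.

**The configuration of [1]:** The equal-weight ring with $n=8$ has $\rho=(1+\sqrt2)/3\approx0.805$. For $m=2$ and $\tau=48$, Eq. 3.3 gives $\mathsf V\approx7.28/\tau^2$. A random antipodal pair cancels all odd frequencies and leaves only the nonconstant modes with eigenvalues $\pm1/3$. It has $\mathsf V\approx0.25/\tau^2$, about 29 times smaller.

**Reweighting is needed:** Suppose a fraction $\nu\le1/2$ of the clients is isolated and the rest use lazy complete averaging. Then $a_k=1$ for all $k\le\nu n$. A density that puts half its mass on each part gives $\Gamma_2\le2\max\{\nu,\tau^{-2}\}$. So $a_k^2$ cannot replace $\Gamma_k$ in Theorem 5.8(b).

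**Self-weights are needed:** For even $n$, let
$$W=\frac1n\mathbf 1\mathbf 1^\top+\frac1n\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.$$
A random pair $\{i,i+n/2\}$ has $\mathsf V=0$, although $\Gamma_k\ge a_k^2/n>0$ for all $k\le n/2$. So the dependence on $\omega$ cannot be removed.

## 7 Conclusions

We determined how a server should sample clients after local gossip. For every symmetric network with self-weights bounded below, the optimal variance is governed by a reweighted $m$-th eigenvalue, and this variance sets the heterogeneity term in the rate of HA-Fed. The optimality is among data-independent rules drawn afresh in each round. It is not a lower bound for methods that store client gradients across rounds. Directed gossip matrices remain open, and we have not tested the rule in training experiments.

## A Proof of Theorem 5.5: Upper Bound for a Given Rule

Let $\mathbb E_t$ condition on everything before round $t$, and write $\nabla_t=\nabla f(\mathbf x_t)$. Unrolling the local steps gives
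$$\mathbf g_t:=-\frac{\Delta_t}{\eta_l\tau}=\frac1{K\tau}\sum_c\sum_{s=0}^{\tau-1}\sum_{i\in\mathcal V_c}(W^{\tau-s}w_t^c)_i\,\mathbf g^i_{t,s}.$$
This is a convex combination, so $\|\mathbf g_t\|\le G$. Likewise $\|\mathbf x^i_{t,s}-\mathbf x_t\|\le\eta_l\tau G$.

Split each $\mathbf g^i_{t,s}$ into $\nabla f_i(\mathbf x_t)$, its stochastic noise, and a remainder of norm at most $L\eta_l\tau G$. Then
$$\|\mathbf g_t-\nabla_t-\mathbf e_t\|\le L\eta_l\tau G,$$
where $\mathbf e_t$ is the sampling error of the first parts plus the weighted noise. The noises are orthogonal martingale differences, independent of the weights, and the weights are independent across clusters. By Eq. 3.2, $\mathbb E_t\mathbf e_t=0$ and $\mathbb E_t\|\mathbf e_t\|^2\le\Sigma^2$.

Put $\mathbf p_t=-\mathbf m_t/(\eta_l\tau)$ and $H_t=\operatorname{diag}(1+\widehat{\mathbf v}_t/\epsilon)^{-1/2}$. Then
$$\mathbf x_{t+1}=\mathbf x_t-\alpha H_t\mathbf p_t,\qquad \|\mathbf p_t\|\le G,\qquad \|I-H_t\|_2\le\frac{(\eta_l\tau G)^2}{2\epsilon}.$$
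Let $C_\beta=\beta_1/(1-\beta_1)$ and $\mathbf z_t=\mathbf x_t-\alpha C_\beta\mathbf p_{t-1}$. Since $\mathbf p_t+C_\beta(\mathbf p_t-\mathbf p_{t-1})=\mathbf g_t$, we obtain
$$\mathbf z_{t+1}=\mathbf z_t-\alpha(\nabla_t+\mathbf e_t+\mathbf r_t),\qquad\|\mathbf r_t\|\le b. \tag{A.1}$$

Set $\mathbf d_t=\nabla f(\mathbf z_t)-\nabla_t$ and $Y=\mathcal G_T+\Sigma^2+b^2$. Convexity gives $\sum_t\|\mathbf p_t\|^2\le\sum_t\|\mathbf g_t\|^2$, and hence
$$\frac1T\sum_t\mathbb E\|\mathbf d_t\|^2\le3(\alpha LC_\beta)^2Y.$$
Expanding $\|\nabla_t+\mathbf d_t+\mathbf r_t\|^2\ge0$ gives
$$\langle\nabla_t+\mathbf d_t,\nabla_t+\mathbf r_t\rangle\ge\tfrac12\big(\|\nabla_t\|^2-\|\mathbf d_t\|^2-b^2\big).$$
Apply smoothness along Eq. A.1, take expectations, and sum from $\mathbf z_1=\mathbf x_1$. This yields
$$\tfrac12\mathcal G_T\le\frac{D_0}{\alpha T}+\tfrac12b^2+\tfrac32\big[(\alpha LC_\beta)^2+\alpha L\big]Y .$$
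The coefficient of $Y$ is at most $2\alpha L\le1/4$, and rearranging proves the first claim. For the second, take $\alpha=\min\{(1-\beta_1)^2/(8L),\sqrt{D_0/(L\Sigma^2T)}\}$. ∎

## B Proof of Theorem 5.6: Lower Bound for a Given Rule

Here $\alpha=\eta/\sqrt{\epsilon T}$ and $\Sigma^2=\zeta^2\mathsf V(w)/K$. We may assume $\Sigma>0$. We give two problems, both started at zero.

**First problem.** Let $\gamma^2=1/(2\alpha T)$, which is at most one for large $T$. All clients have the same loss. Its derivative is $-\gamma$ up to the point $1/(2\gamma)$, then rises with slope one to zero and stays there. The initial gap is $(1+\gamma^2)/2\le1$.

Each server step has length at most $\alpha\gamma$. Therefore $x_t\le\alpha\gamma T=1/(2\gamma)$ for $t\le T$, and $\mathcal G_T=1/(2\alpha T)$.

**Second problem.** Let $h$ attain the maximum in Eq. 3.1, with $\bar h=0$ and $\|h\|_n=1$. In every cluster take $f_i(x)=1-\cos x+\zeta h_ix$. In Eq. A.1 we now have $\nabla_t=\sin x_t$ and $\mathbb E_te_t^2=\Sigma^2$. Moreover $e_t$ is bounded, and $b$ and $|z_t-x_t|$ are $\mathcal O(\alpha)$.

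The function $\varphi(z)=\frac12\sin^2z$ has $|\varphi'(z)|\le|\sin z|$, $\varphi''(z)=1-2\sin^2z$ and a bounded third derivative. For small $\alpha$, Taylor's formula gives
$$\begin{aligned}\mathbb E_t\varphi(z_{t+1})-\varphi(z_t)&\ge-\alpha\big(|\sin x_t|+\mathcal O(\alpha)\big)^2+\tfrac12\alpha^2\Sigma^2-\mathcal O(\alpha^2\sin^2x_t+\alpha^3)\\&\ge\tfrac12\alpha^2\Sigma^2-2\alpha\sin^2x_t-\mathcal O(\alpha^3).\end{aligned}$$
Summing and using $0\le\varphi\le1/2$, we get $\mathcal G_T\ge\alpha\Sigma^2/4-1/(4\alpha T)-\mathcal O(1/T)$.

The two values of $\mathcal G_T$ add up to at least
$$\tfrac14\Big(\alpha\Sigma^2+\frac1{\alpha T}\Big)-\mathcal O(1/T)\ge\frac{\Sigma}{2\sqrt T}-\mathcal O(1/T).$$
The larger one satisfies the claim. ∎

## C Proof of Theorem 5.8(a): Balanced Sampling

In each iteration, $\dim E\le|\mathcal I|/2$, so $Q$ exists by Lemma F.1. At least one of the candidate moves sends a new coordinate to $0$ or $1$, where it then stays. The expected number of iterations is therefore at most $2n^2$.

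At termination, at most $2k+3$ coordinates are fractional. At most $k$ coordinates equal one, because $\sum_iy_i=\sum_iy_i^0\le k$. So the support has size at most $3k+3\le m$. The process $y$ is a bounded martingale that preserves $\sum_iw_i=1$. Hence $w$ is an $m$-client rule.

Each increment has conditional covariance proportional to its matrix $Q$. Summing over the orthogonal increments gives $\operatorname{Cov}(y)\preceq3\operatorname{diag}\operatorname{Cov}(y)$. Also $\operatorname{Var}(y_i)\le y^0_i(1-y^0_i)$. After rescaling,
$$\operatorname{Cov}(w)\preceq3\operatorname{diag}\Big(\frac{1-y_i^0}{n^2y^0_i}\Big)\preceq\frac6{nk}(I+D_\pi)^{-1}.$$

For $h\in\mathbb R^n$, let $h'$ be its component orthogonal to $u_1,\dots,u_k$. The forms $\langle w,Au_j\rangle$ are constant, so
$$\operatorname{Var}\langle w,Ah\rangle=\operatorname{Var}\langle w,Ah'\rangle\le\frac6{nk}\,h'^\top C_\pi h'\le\frac6k\,\lambda_{k+1}(C_\pi)\,\|h\|_n^2 .$$
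Since $k\ge m/8$ for $m\ge6$, both claims follow. ∎

## D Proof of Theorem 5.8(b): Lower Bound for Every Rule

From now on, write $\mathcal L=\tau(I-W)$. Fix an $m$-client rule $w$, put $\mathsf V=\mathsf V(w)$, and let $k=\lceil2m/\omega\rceil$. We may assume $\Gamma_k>0$.

Lemma F.2 provides a vector-valued $h$ for which $F=Ah$ is nowhere zero. With $s_i=\|F_i\|$ and $\Psi_i=F_iF_i^\top/s_i$, it gives
$$\bar s=1,\qquad\bar\Psi\preceq I/k,\qquad\|h\|_n^2\le1/\Gamma_k. \tag{D.1}$$
The average $\bar\Psi$ is spread over at least $k$ directions, whereas the sampled $\Psi_i$ occupy at most $m$. We use this rank difference to detect the sampling error.

Let $\Pi$ be the random orthogonal projector onto $\operatorname{span}\{F_i:w_i>0\}$, so that $\operatorname{tr}\Pi=\|\Pi\|^2\le m$. Define the deterministic matrix-valued families
$$\Phi_i=\mathbb E[(nw_i-1)\Pi],\qquad Z=(I+\mathcal L)^{-1}W\Phi .$$
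Since $w_i\ge0$ and $\mathbb E[nw_i]=1$, both $\mathbb E[nw_i\Pi]$ and $\mathbb E\Pi$ lie between $0$ and $I$. Thus $\|\Phi_i\|_2\le1$. For every matrix-valued $X$,
$$\langle\Phi,X\rangle_n=\mathbb E\Big\langle\Pi,\sum_iw_iX_i-\bar X\Big\rangle. \tag{D.2}$$
We will bound from both sides the quantity
$$\Theta=\langle\Phi,W\Psi\rangle_n=\langle Z,(I+\mathcal L)\Psi\rangle_n .$$

### D.1 Bounding $\Theta$ from below

All $\Psi_j$ are positive semidefinite, so $(W\Psi)_i\succeq\omega\Psi_i$. If $w_i>0$, then $\langle\Pi,\Psi_i\rangle=s_i$. The average of $W\Psi$ is $\bar\Psi$, and $\langle\Pi,\bar\Psi\rangle\le m/k$ by Eq. D.1. Therefore Eq. D.2 gives
$$\Theta\ge\omega\,\mathbb E\sum_iw_is_i-\frac mk\ge\frac\omega2. \tag{D.3}$$

### D.2 Bounding $Z$

By Eq. D.2, the Cauchy–Schwarz inequality and Eq. 3.2, every matrix-valued $H$ satisfies
$$\langle A\Phi,H\rangle_n=\langle\Phi,AH\rangle_n\le\sqrt{m\mathsf V}\,\|H\|_n.$$
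Hence $\|A\Phi\|_n\le\sqrt{m\mathsf V}$. Put $\psi_i=\|Z_i\|_2$. Applying Lemma F.5 in an eigenbasis of $W$ gives
$$\|\psi\|_n\le\|Z\|_n\le\frac{\|A\Phi\|_n}{2\omega}\le\frac{\sqrt{m\mathsf V}}{2\omega}. \tag{D.4}$$

Moreover, $(1+\tau)Z_i=(W\Phi)_i+\tau(WZ)_i$. Taking spectral norms gives $(1+\tau)\psi_i\le1+\tau(W\psi)_i$. In particular, $\mathcal L\psi\le1$ entrywise.

### D.3 Bounding $\Theta$ from above

Let $R=(I+\mathcal L)F$. By Lemma F.5 and Eq. D.1, $\|R\|_n\le3/\sqrt{\Gamma_k}$.

Apply Lemma F.4 to $\psi$ with $\delta=\omega/12$. It gives $\chi\ge\psi$ with
$$\mathcal L\chi\ge-\delta,\qquad\|\chi\|_n^2\le\Big(1+\frac{12}\omega\Big)\|\psi\|_n^2\le\frac{25}{2\omega}\|\psi\|_n^2 .$$
We now use, in order, the duality of the spectral and nuclear norms, Lemma F.3, and the symmetry of $\mathcal L$:
$$\begin{aligned}\Theta&\le\frac1n\sum_i\chi_i\,\big\|((I+\mathcal L)\Psi)_i\big\|_*\\&\le\frac1n\sum_i\chi_i\big(6\|R_i\|-3(\mathcal Ls)_i\big)\\&\le6\|\chi\|_n\|R\|_n-3\langle\mathcal L\chi,s\rangle_n\ \le\ 6\|\chi\|_n\|R\|_n+\frac\omega4 .\end{aligned} \tag{D.5}$$
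The last step uses $s\ge0$ and $\bar s=1$.

### D.4 Combining the bounds

Eqs. D.3–D.5 give
$$\frac\omega4\le6\sqrt{\frac{25}{2\omega}}\cdot\frac{\sqrt{m\mathsf V}}{2\omega}\cdot\frac3{\sqrt{\Gamma_k}} .$$
Squaring yields $m\mathsf V\ge\omega^5\Gamma_k/16200\ge2^{-14}\omega^5\Gamma_k$. ∎

## E Proofs of the Corollaries and of the Ring Rule

*Proof of Corollary 5.10(a).* The upper bound was noted after Eq. 4.1. For the lower bound, assume $3k\le n$, since otherwise $a_{3k}=0$.

Let $P$ project onto the eigenspaces of $A^2$ with eigenvalue at least $a_{3k}^2$. It has rank $r\ge3k$, and its diagonal is constant by transitivity. Given a density $\pi$, let $J$ be the coordinate projector onto $\{i:\pi_i\le2\}$. This set has at least $n/2$ elements.

The matrix $JPJ$ has rank at most $r$, eigenvalues in $[0,1]$, and trace at least $r/2$. So at least $r/3\ge k$ of its eigenvalues are at least $1/4$. Since $D_\pi^{-1}\succeq J/2$,
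$$\lambda_k(C_\pi)\ge\tfrac12\lambda_k(AJA)=\tfrac12\lambda_k(JA^2J)\ge\tfrac12a_{3k}^2\,\lambda_k(JPJ)\ge\tfrac18a_{3k}^2.\qquad∎$$

*Proof of Corollary 5.10(b).* Let the $r\ge2m$ columns of $U$ be an orthonormal basis of the eigenspaces of $I-W$ with eigenvalue at most $\mu_{2m}$. By transitivity, the rows $F_i$ of $F=\sqrt{n/r}\,U$ are unit vectors. Put $\Psi_i=F_iF_i^\top$, so that $\bar\Psi=I/r$.

Lemma F.3 with $s=\mathbf 1$ gives $\|(I+\mathcal L)\Psi\|_n\le6(1+\tau\mu_{2m})$. By Lemma F.5, the family $H=A^{-1}\Psi$ then satisfies $\|H\|_n\le6(1+\tau\mu_{2m})/\omega$. Also $\bar H=\bar\Psi$.

With $\Pi$ as in Appendix D, every realization of the weights satisfies
$$\Big\langle\Pi,\sum_iw_i\Psi_i-\bar\Psi\Big\rangle\ge1-\frac mr\ge\frac12 .$$
So the squared error is at least $1/(4m)$. Eq. 3.2 remains valid for such weights, and it gives the claim. ∎

*Proof of Corollary 5.11.* Lemma F.5 gives $a_j\le3/(1+\tau\mu_j)$. Hence $\mathsf V(w)\le432/\big(m(1+\tau\mu_{\lfloor m/3\rfloor})^2\big)$ by Theorem 5.8(a). Since $\operatorname{Cov}(w)\mathbf 1=0$, the covariance bound gives
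$$\mathsf S(w)\le\frac1{n\tau}+\frac{48}{m\tau^2}\sum_{s=1}^\tau\frac1n\sum_{j\ge2}(1-\mu_j)^{2s}\le\frac{49}{m\tau}. \tag{E.1}$$
Substitute both bounds into Theorem 5.5. ∎

*Proof of the ring rule.* The rule is unbiased. Let $F=Ah$, and let $p$ be affine on each arc. The sum of $p$ over a mirror pair is not random. Independence across arcs therefore gives
$$\operatorname{Var}\langle w,F\rangle\le\frac2m\|F-p\|_n^2 .$$
Taking $p=0$ gives $\mathsf V\le2/m$.

Now let $p$ agree with $F$ at the first two clients of each arc, and write $F''_i=F_{i+1}-2F_i+F_{i-1}$. Numbering an arc from $1$ to $\ell$, we have $F_j-p_j=\sum_{1<i<j}(j-i)F''_i$. The Cauchy–Schwarz inequality gives $\|F-p\|_n^2\le\ell^4\|F''\|_n^2$. Finally, $F''=-\frac3\tau(W-W^{\tau+1})h$, so $\|F''\|_n\le6\|h\|_n/\tau$. ∎

## F Supporting Lemmas

### F.1 Lemma for sub-isotropic steps

**Lemma F.1** (Bansal and Garg [13]; see [14, Theorem 2.5]). If a subspace $E\subseteq\mathbb R^r$ has dimension at most $r/2$, then there is $Q\succeq0$ with $Qx=0$ for all $x\in E$, $Q_{ii}\le1$, $\operatorname{tr}Q\ge r/6$, and $Q\preceq3\operatorname{diag}(Q)$.

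Such a matrix is a feasible point of a semidefinite program.

### F.2 Lemma for the change of density

**Lemma F.2.** If $\Gamma_k>0$, there are a density $\pi$ and a vector-valued $h$ such that $F=Ah$ satisfies
$$\|F_i\|=\pi_i,\qquad\frac1n\sum_i\frac{F_iF_i^\top}{\pi_i}\preceq\frac Ik,\qquad\|h\|_n^2\le\frac1{\lambda_k(C_\pi)}\le\frac1{\Gamma_k}.$$

*Proof.* For positive vectors $\pi$, define
$$\mathcal J(\pi)=\max_U\log\det(U^\top C_\pi U)+k\bar\pi,$$
where $U$ ranges over $n\times k$ matrices with orthonormal columns. By eigenvalue interlacing, the maximum equals $\sum_{j\le k}\log\lambda_j(C_\pi)$, and every maximizer satisfies $U^\top C_\pi U\succeq\lambda_k(C_\pi)I$. By the Cauchy–Binet formula, $\mathcal J$ is convex in $\log\pi$.

Along each ray, $\mathcal J$ is smallest where $\bar\pi=1$. On densities we have $\lambda_k(C_\pi)\ge\Gamma_k$, and $\lambda_1(C_\pi)\ge(A^2)_{ii}/\pi_i\ge1/(n\pi_i)$. So $\mathcal J\to\infty$ as any $\pi_i\to0$, and $\mathcal J$ has a global minimizer $\pi$ that is a density.

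The derivative of $\log\det(U^\top C_\pi U)$ with respect to $\log\pi_i$ is $-(P_U)_{ii}$, where $P_U$ is the orthogonal projector onto the column space of $D_\pi^{-1/2}AU$. By Danskin's theorem, there are finitely many maximizers $U$ and convex weights $\theta_U$ such that $P=\sum_U\theta_UP_U$ satisfies
$$P_{ii}=k\pi_i/n\quad\text{for all }i.$$

Let $h$ be the matrix obtained by placing side by side the blocks
$$\sqrt{n\theta_U/k}\;U\,(U^\top C_\pi U)^{-1/2}.$$
Its rows define the family $h_i$, and
$$\|h\|_n^2=\frac1k\sum_U\theta_U\operatorname{tr}\big[(U^\top C_\pi U)^{-1}\big]\le\frac1{\lambda_k(C_\pi)}.$$
The matrix $X=D_\pi^{-1/2}Ah$ satisfies $XX^\top=\frac nkP$. Its diagonal gives $\|F_i\|^2/\pi_i=\pi_i$. Finally, $\frac1n\sum_iF_iF_i^\top/\pi_i=\frac1nX^\top X$ has spectral norm $\|P\|_2/k\le1/k$. ∎

### F.3 Lemma for normalized tensor squares

**Lemma F.3.** Let $F$ be vector-valued and nowhere zero. Put $s_i=\|F_i\|$, $\Psi_i=F_iF_i^\top/s_i$ and $R=(I+\mathcal L)F$. Then, for every $i$,
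$$\big\|((I+\mathcal L)\Psi)_i\big\|_*\le6\|R_i\|-3(\mathcal Ls)_i .$$

*Proof.* Fix $i$, let $u=F_i/s_i$, and define the linear map
$$\mathcal D(x)=ux^\top+xu^\top-\langle u,x\rangle uu^\top.$$
It satisfies $\mathcal D(F_i)=\Psi_i$ and $\|\mathcal D(x)\|_*\le3\|x\|$.

For any $j$, write $v=F_j/s_j$. Then
$$\Psi_j-\mathcal D(F_j)=s_j\big[(v-u)(v-u)^\top-(1-\langle u,v\rangle)uu^\top\big].$$
Since $\|v-u\|^2=2(1-\langle u,v\rangle)$, this matrix has nuclear norm at most $3(s_j-\langle u,F_j\rangle)$.

By linearity,
$$((I+\mathcal L)\Psi)_i=\mathcal D(R_i)-\tau\sum_jW_{ij}\big(\Psi_j-\mathcal D(F_j)\big).$$
Its nuclear norm is therefore at most $3\|R_i\|+3\kappa$, where
$$\kappa=\tau\sum_jW_{ij}\big(s_j-\langle u,F_j\rangle\big)=\langle u,R_i\rangle-s_i-(\mathcal Ls)_i\le\|R_i\|-(\mathcal Ls)_i.\qquad∎$$

### F.4 Lemma for the obstacle problem

**Lemma F.4.** Let $\psi\in\mathbb R^n$ satisfy $\psi\ge0$ and $\mathcal L\psi\le1$ entrywise, and let $\delta>0$. Then there is $\chi\ge\psi$ with $\mathcal L\chi\ge-\delta$ and $\|\chi\|_n^2\le(1+1/\delta)\|\psi\|_n^2$.

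*Proof.* Minimize $\sum_i\chi_i$ subject to $\chi\ge\psi$ and $\mathcal L\chi\ge-\delta$. Large constants are feasible and the objective is bounded below, so this linear program has a minimizer. Let $\mathcal C=\{i:\chi_i=\psi_i\}$.

For $i\in\mathcal C$, we have $(\mathcal L\chi)_i\le(\mathcal L\psi)_i\le1$. For $i\notin\mathcal C$, we have $(\mathcal L\chi)_i=-\delta$. Otherwise $\chi_i$ could be lowered slightly, because doing so does not decrease any other entry of $\mathcal L\chi$.

Since $\chi\ge0$ and $W$ is symmetric,
$$0\le\frac\tau2\sum_{i,j}W_{ij}(\chi_i^2-\chi_j^2)(\chi_i-\chi_j)=\sum_i\chi_i^2(\mathcal L\chi)_i\le\sum_{i\in\mathcal C}\psi_i^2-\delta\sum_{i\notin\mathcal C}\chi_i^2 .$$
Thus $\sum_{i\notin\mathcal C}\chi_i^2\le\delta^{-1}\sum_i\psi_i^2$. Adding the terms in $\mathcal C$ proves the claim. ∎

### F.5 Lemma for the local update operator

**Lemma F.5.** We have $\|(I+\mathcal L)A\|_2\le3$. Moreover, let $\lambda=1-\mu$ be an eigenvalue of $W$, and let $a(\lambda)=\frac1\tau\sum_{s=1}^\tau\lambda^s$. If $\lambda\ge0$, then $a(\lambda)\ge\lambda/(1+\tau\mu)$. Under Assumption 5.4, every eigenvalue satisfies
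$$|a(\lambda)|\ge\frac{2\omega|\lambda|}{1+\tau\mu}.$$

*Proof.* The first claim follows from $(I+\mathcal L)A=A+W-W^{\tau+1}$.

The other claims are immediate for $\lambda=1$. Otherwise $a(\lambda)=\lambda(1-\lambda^\tau)/(\tau\mu)$. For $\lambda\ge0$, use $\lambda^\tau\le(1+\mu)^{-\tau}\le1/(1+\tau\mu)$, together with $2\omega\le1$.

For $\lambda<0$, write $W=\omega I+(1-\omega)W'$ with $W'$ doubly stochastic. This shows $\lambda\ge2\omega-1$, and so $1-\lambda^\tau\ge1-|\lambda|\ge2\omega$. ∎
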